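\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{teo}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\K{\mathcal{K}}
\def\L{\mathcal{L}}

\title{Large deviations for sums of clustered indicators:\\
an upper bound and conditions for its sharpness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
An event of probability $p$ is observed along a stationary process.
Occurrences at distance at most $q$ form clusters, assumed finite. Abadi
proposed an upper deviation inequality for the number of occurrences when the
counts following a cluster have probabilities at most $\Psi$ times the
stationary ones. Under a weaker assumption we prove a one-term inequality,
valid for every sample size, whose exponent comes from a scalar equation for
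the cluster size law. We show that this is the exact worst-case exponent over
ergodic processes when the cluster size law is aperiodic, $\Psi>1/(1-qp)$, and
the frequency level lies between $p$ and $1/(q+1)$. Higher levels are covered
under an explicit condition. For small $\Psi p$ the deviations must be measured
from $\Psi p$, and a three-state Markov chain shows that the earlier
inequality, which measures them from $p$, can fail. For $\Psi p\le1$ we also
prove a convex comparison with an independent sum, which needs no exponential
moments.
\end{abstract}

\section{Introduction}

Let $N_n$ count the successes in $n$ independent Bernoulli($p$) trials.
Chernoff's inequality \cite{chernoff} states that, for $p<\alpha<1$,
\[
\P(N_n\ge\alpha n)\le e^{-nH(\alpha)},\qquad
H(\alpha)=\alpha\log\frac{\alpha}{p}+(1-\alpha)\log\frac{1-\alpha}{1-p}.
\]
It holds for every $n$, and its exponent cannot be increased. It also covers two
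regimes at once: a Gaussian one for $\alpha$ close to $p$, and a Poissonian one
for $p\ll\alpha\ll1$.

For dependent summands, exponential inequalities are known under local
dependence \cite{janson}, under strong mixing \cite{merlevede}, for Markov
chains \cite{lezaud,paulin} and for regenerative processes \cite{banerjee}.
Abadi \cite{abadi} considered a setting with no assumption on the decay of
correlations. The successes come in clusters, and a cluster ends with $q$
consecutive failures. One knows only $p$, the law of the cluster size, and a
constant $\Psi$ comparing the counts after a cluster with the stationary counts.
Theorem~1 of \cite{abadi} bounds $\P(N_n\ge(p+\epsilon)n)$ by a sum of $q$
exponential terms. The leading exponent is the minimum of a quartic polynomial,
and the constants solve a Vandermonde system.

Our aim is to find the best exponent that these data can guarantee.
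Theorem~\ref{upper} gives an inequality with a single term and an exponent
$J(\alpha)$, under a weaker hypothesis than that of \cite{abadi}. For
independent trials and $q=1$ one recovers $J=H$. Theorem~\ref{explicit} assumes
$\Psi p\le1$ and compares $N_n$ with a sum of independent variables. It yields
bounds in closed form, also for clusters with only polynomial moments.

Theorem~\ref{sharp} is the converse. It shows that $J(\alpha)$ cannot be
increased, even for ergodic processes satisfying the original hypothesis. It
applies to every aperiodic cluster size law with finite mean, provided
$\Psi>1/(1-qp)$ and $p<\alpha<1/(q+1)$. It reaches higher levels under an
explicit condition. We make no general claim of optimality outside its
hypotheses.

These results also correct \cite{abadi}. The inequality there is centred at $p$,
whereas its proof supports the centre $\Psi p$. Example~(c) is a counterexample
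to the statement centred at $p$. Our exponent is at least as large as the
corrected one (Remark~\ref{compare}). Moreover, our weaker hypothesis holds with
$\Psi=1$ for positively correlated two-state chains, so there the centre $p$ is
restored.

The upper bound starts, as in \cite{abadi}, by conditioning on the first
variable and removing the rest of its cluster. The same conditioning is used for
negatively related indicators in \cite{janson2}. We differ in keeping track of
the time that the cluster occupies. For clusters of size one the resulting
recursion is that of an independence polynomial, see \cite{scott}. Convex
comparisons under negative dependence are due to Shao \cite{shao} and Daly
\cite{daly}. An unavoidable shift of the centre also appears in the size bias
bounds of Cook, Goldstein and Johnson \cite{cook}.

The lower bound takes most of the work, and has three ingredients.
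(1) Into a process with geometric gaps we insert rare bursts, in which clusters
arrive at an almost deterministic pace.
(2) A small Gamma perturbation of this pace lets us verify the hypothesis on
long stretches of a burst, where it reduces to the equation behind $J$.
(3) Short stretches are absorbed by the surrounding process.

Section 2 fixes the setting. Section 3 states the theorems and gives examples.
Section 4 contains the proofs, and Section 5 lists the classical facts they use.

\section{Definitions}

\subsection{Framework}

Let $(I_j)_{j\in\mathbb Z}$ be a stationary sequence with values in $\{0,1\}$
and $p=\P(I_0=1)\in(0,1)$. A one-sided stationary sequence always has such an
extension. Ergodicity is not assumed. Put
\[
N_m^{m'}=\sum_{j=m}^{m'}I_j,\qquad N_n=N_0^{n-1}.
\]
Empty sums are zero, so $N_n=0$ for $n\le0$.

Fix an integer $q\ge1$. Two successive ones belong to the same \emph{cluster} if
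their distance is at most $q$. On $\{I_0=1\}$ let $\tau$ be the last site of the
cluster containing $0$, which we assume finite almost surely. The
\emph{residual size} is $R=N_1^\tau$. Its law is always taken given $I_0=1$, and
\[
M(\lambda)=\E e^{\lambda R}\in[1,\infty],\qquad\lambda\ge0.
\]
Let $\nu$ be the probability that a cluster begins at $0$, and let $K$ be the
number of ones in such a cluster. The laws of $R$ and $K$ determine each other
through the familiar relations (Lemma~\ref{palm})
\begin{equation}\label{RK}
p\,\P(R=r)=\nu\,\P(K>r),\qquad p=\nu\,\E K.
\end{equation}
A nonempty set of positive integers is \emph{aperiodic} if its greatest common
divisor is one. A law is aperiodic if its support is.

\subsection{The problem}

When $\P(R=r)>0$, write $\P_r$ and $\E_r$ for conditioning on $\{I_0=1,R=r\}$.
The hypothesis of \cite{abadi} is that, for some $\Psi\ge1$ and all $n,r,s$,
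\begin{equation}\tag{A}\label{A}
\P_r\big(N_{\tau+q+1}^{n-1}=s\big)\le
\Psi\sum_t\P_r(\tau=t)\,\P\big(N_{t+q+1}^{n-1}=s\big).
\end{equation}
Our upper bounds need only a comparison of tails: for some $\Psi\ge1$ and all
$n,r,s$,
\begin{equation}\tag{T}\label{T}
\P_r\big(N_{\tau+q+1}^{n-1}\ge s\big)\le\Psi\,\P(N_{n-r-q-1}\ge s).
\end{equation}
Since $\tau\ge R$, condition \eqref{A} implies \eqref{T} with the same constant.
We set
\[
p^*=\Psi p,\qquad\nu^*=\Psi\nu.
\]
The problem is to bound $\P(N_n\ge\alpha n)$ in terms of $q,p,\Psi$ and $M$.

\begin{remark}
In \cite{abadi} the sum in \eqref{A} is written $\P(N_{\tau+q+1}^{n-1}=s)$. We
read it as the stationary probability for the same window, which is how it is
evaluated in the examples there. One could instead let this $\tau$ be the end of
the first cluster of the unconditioned sample. That reading gives \eqref{T} with
$N_{n-1}$ on the right, which is all that the proof of Theorem~\ref{explicit}
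uses. But it excludes every ergodic process with unbounded clusters, as one sees
by taking $r\ge n$, $s=0$ and $n\to\infty$.
\end{remark}

\section{Main results}

\subsection{Theorems}

For $0<t\le\lambda$ define
\[
\Phi(\lambda,t)=\frac{p^*(e^\lambda-1)\,M(\lambda-t)}{e^{qt}(e^t-1)},
\]
a nonincreasing function of $t$. Put
\[
\Lambda(\lambda)=\inf\{t\in(0,\lambda]:\Phi(\lambda,t)\le1\},\qquad
J(\alpha)=\sup_{\lambda>0}\{\alpha\lambda-\Lambda(\lambda)\},
\]
with $\Lambda(\lambda)=\lambda$ if the set is empty. Thus $\Lambda(\lambda)$ is
the root $t$ of
\[
e^{qt}(e^t-1)=p^*(e^\lambda-1)M(\lambda-t)
\]
whenever there is one in $(0,\lambda]$.

\begin{teo}\label{upper}
Assume \eqref{T}. For all $n\ge1$, $\lambda>0$ and $k\ge0$,
\[
\E e^{\lambda N_n}\le e^{(n+q)\Lambda(\lambda)},\qquad
\P(N_n\ge k)\le\exp\Big\{-(n+q)\,J\Big(\frac{k}{n+q}\Big)\Big\}.
\]
Moreover $\limsup_n\frac1n\log\P(N_n\ge\alpha n)\le-J(\alpha)$ for every
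$\alpha>0$.
\end{teo}

The next theorem gives bounds that involve no equation.

\begin{teo}\label{explicit}
Assume \eqref{T} and $p^*\le1$. Let $S_n=Y_1+\dots+Y_n$, where the $Y_i$ are
independent, distributed as $K$ with probability $\nu^*$ and zero otherwise. For
every nondecreasing convex $f$ on the nonnegative integers with $f(0)=0$,
\begin{equation}\label{convex}
\E f(N_n)\le\Psi^{-1}\,\E f(S_n).
\end{equation}
Consequently, for $\alpha,\lambda,\epsilon>0$:
\begin{itemize}
\item[(a)] $\P(N_n\ge\alpha n)\le
e^{-\lambda\alpha n}\big[1+p^*(e^\lambda-1)M(\lambda)\big]^n$.
\item[(b)] If $\E K^j\le\frac{j!}{2}c^{j-2}\,\E K^2<\infty$ for some $c>0$ and
all $j\ge2$, then
\[
\P\big(N_n\ge(p^*+\epsilon)n\big)\le
\exp\Big\{-\frac{n\epsilon^2}{2[\,p^*(1+2\E R)+c\epsilon\,]}\Big\}.
\]
\item[(c)] If $\E K^d<\infty$ for some $d\ge2$, then
$\P(N_n\ge(p^*+\epsilon)n)=O(n^{1-d})$.
\end{itemize}
\end{teo}

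For the converse we prescribe the data: $q\ge1$, $p\in(0,1)$, $\Psi$, and a law
$\pi_k=\P(K=k)$ on the positive integers with finite mean. They determine $\nu$
and $M$ by \eqref{RK}, hence $J$. Put
\[
\omega=1-p-(q-1)\nu,\qquad
\K_\alpha=\Big\{k:\ \pi_k>0,\ \frac{k}{k+q}>\alpha\Big\}.
\]

\begin{teo}\label{sharp}
Suppose $p+q\nu<1$ and $\Psi\omega>1$. Let $\alpha\in(0,1)$ be such that
\begin{equation}\label{level}
\K_\alpha\text{ is aperiodic}\qquad\text{and}\qquad
\sum_{k\in\K_\alpha}\pi_k\,e^{kJ(\alpha)/\alpha}\ge1.
\end{equation}
Then for every $\delta>0$ there is a stationary ergodic process, with the given
$p$ and the given law of $K$, which satisfies \eqref{A} with the given $\Psi$
and for which
\[
\liminf_{n\to\infty}\frac1n\log\P(N_n\ge\alpha n)\ge-J(\alpha)-\delta.
\]
All the hypotheses hold if $K$ is aperiodic, $p<\alpha<1/(q+1)$ and
$\Psi>1/(1-qp)$.
\end{teo}

Under these hypotheses, then, $J(\alpha)$ is the exact worst-case exponent both
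for the class \eqref{A} and for the class \eqref{T}.

\begin{remark}\label{compare}
Let $\lambda_0=\epsilon/[p^*(1+2\E R)]$. The leading term in
\cite[Theorem 1]{abadi} is $C_0\exp\{n\min_{(0,\lambda_0]}Q\}$, where
\[
Q(\lambda)=-\epsilon\lambda+
p^*\big[(\lambda+\theta_0\lambda^2)(1+\lambda\E R+\kappa_0\lambda^2)-\lambda\big],
\]
$\theta_0=(e^{\lambda_0}-1-\lambda_0)/\lambda_0^2$ and
$\kappa_0=(M(\lambda_0)-1-\lambda_0\E R)/\lambda_0^2$. On $(0,\lambda_0]$ the two
factors in the bracket dominate $e^\lambda-1$ and $M(\lambda)$. Since
$e^{qt}(e^t-1)\ge t$, we have
\begin{equation}\label{crude}
\Lambda(\lambda)\le p^*(e^\lambda-1)M(\lambda).
\end{equation}
Therefore
\[
J(p+\epsilon)\ge-Q(\lambda)-(p^*-p)\lambda,\qquad0<\lambda\le\lambda_0.
\]
The term $(p^*-p)\lambda$ is the one omitted in \cite{abadi}.

The gain over $Q$ can be large even if that term is ignored. Fix
$q,\Psi,\epsilon$ and $M$, with $\E R<\infty$, and let $p\to0$. Whenever $Q$ is
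finite, $-\min Q\le\epsilon^2/(4p^*\theta_0)$, and this tends to zero. In
contrast, \eqref{crude} gives $\liminf J(p+\epsilon)\ge\epsilon\lambda_s$, where
$\lambda_s=\sup\{\lambda:M(\lambda)<\infty\}$.
\end{remark}

\begin{remark}
If $\lambda_s>0$, then \eqref{crude} gives $J(\alpha)>0$ for all $\alpha>p^*$.
Conversely, suppose $(2q+1)p^*\le1$. For $0<t<p^*\lambda$,
\[
e^{qt}(e^t-1)=2e^{(q+1/2)t}\sinh(t/2)<2p^*e^{\lambda/2}\sinh(\lambda/2)
=p^*(e^\lambda-1).
\]
So $\Lambda(\lambda)\ge p^*\lambda$, and $J$ vanishes on $(0,p^*]$. If also $K$
is aperiodic and $\Psi\omega>1$, Theorem~\ref{sharp} shows that the data
guarantee no positive exponent at any level $\alpha\le p^*$.
\end{remark}

\begin{remark}
Condition \eqref{level} reaches beyond $1/(q+1)$. Let $\P(K>k)=\rho^k$ with
$0<\rho<1$, and fix any $\alpha<1$. By \eqref{crude},
$\liminf J(\alpha)/\alpha\ge\log(1/\rho)$ as $p^*\to0$. The sum in \eqref{level}
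then tends to infinity, so \eqref{level} holds for all small $p^*$.
\end{remark}

\subsection{Examples}

\begin{itemize}
\item[(a)] \emph{Renewal processes.}
Let the ones form a stationary renewal process whose hazard rate is at least
$h>0$ at ages $1,\dots,q$ and equals $h$ afterwards. After a cluster and its $q$
closing zeros, the wait for the next one is geometric with parameter $h$. This
is stochastically longer than the stationary wait, and both processes renew when
the wait ends. Hence \eqref{T} holds with $\Psi=1$, and the bounds are centred
at $p$.

\item[(b)] \emph{Markov chain.}
Let $q=1$ and let $(I_j)$ be a two-state chain with
$\rho=\P(I_1=1\mid I_0=1)\in[p,1)$, as in the first example of \cite{abadi}. The
constant in \eqref{A} exceeds one when $\rho>p$, but (a) gives \eqref{T} with
$\Psi=1$. Here $M(\lambda)=(1-\rho)/(1-\rho e^\lambda)$ for $\rho e^\lambda<1$.
For every $\lambda>0$ one finds
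\[
e^{\Lambda(\lambda)}=\tfrac12\Big[1+\rho e^\lambda+
\sqrt{(1-\rho e^\lambda)^2+4p(1-\rho)(e^\lambda-1)}\Big].
\]
The pole of $M$ thus puts no restriction on the size of the deviation. When
$\rho=p$ the right side equals $1-p+pe^\lambda$, so $J=H$ on $(p,1)$.

\item[(c)] \emph{Markov chain with a dormant state.}
Take the states $(1,0,\partial)$, the vector
$\mathbf m=(\frac1{10},\frac25,\frac12)$ and $\eta\in(0,1)$. From $1$ and from
$0$ the chain moves according to $(1-\eta)(\frac15,\frac45,0)+\eta\mathbf m$.
From $\partial$ it moves according to $(1-\eta)(0,0,1)+\eta\mathbf m$. It is
ergodic with stationary law $\mathbf m$. Let $I_j$ indicate state $1$, and take
$q=1$, $p=\frac1{10}$, $\epsilon=\frac1{20}$.

Every row is at most $2\mathbf m$, so the best constant in \eqref{A} lies in
$[1,2]$. The variable $R$ is geometric with ratio at most $\frac15$. Hence
$\lambda_0\in[\frac16,\frac12]$, the coefficients of $Q$ are bounded uniformly in
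$\eta$, and $\min Q\le-c$ for some $c>0$ independent of $\eta$. Theorem~1 of
\cite{abadi} would give $\P(N_n\ge\frac3{20}n)\le C_0e^{-cn}$. However, for
large $n$,
\[
\P\big(N_n\ge\tfrac3{20}n\big)\ge\tfrac12(1-\eta)^n\,
\P\big(\mathrm{Bin}(n,\tfrac15)\ge\tfrac3{20}n\big)\ge\tfrac14(1-\eta)^n.
\]
For small $\eta$ the two bounds are incompatible.
\end{itemize}

\section{Proofs}

\subsection{Moment generating function}

We begin with two lemmas on a single cluster, and then bound
$\E e^{\lambda N_n}$. Write $\Delta f(j)=f(j+1)-f(j)$ and
\[
\L_nf=f(0)+\Psi\,\E[f(N_n)-f(0)].
\]

\begin{lema}\label{palm}
The relations \eqref{RK} hold. For nondecreasing $f$ and $j\ge0$,
\[
\nu\,\E[f(j+K)-f(j)]=p\,\E\,\Delta f(j+R).
\]
\end{lema}

\begin{proof}
Split $\{I_0=1,R=r\}$ according to whether a cluster begins at $0$. If none
does, shift the origin to the preceding one. Stationarity gives
\[
p\,\P(R=r)=\nu\,\P(K=r+1)+p\,\P(R=r+1).
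\]
Summing this from $r$ to infinity gives the first relation in \eqref{RK}.
Summing the first over $r$ gives the second. Finally,
$f(j+K)-f(j)=\sum_{r<K}\Delta f(j+r)$.
\end{proof}

\begin{lema}\label{step}
For every $f$ and $n\ge1$,
\begin{equation}\label{first}
\E f(N_n)-\E f(N_{n-1})=p\sum_r\P(R=r)\,\E_r\,\Delta f(N_1^{n-1}).
\end{equation}
Under \eqref{T}, every nondecreasing $g$ satisfies
\begin{equation}\label{second}
\E_r\,g(N_1^{n-1})\le\L_{n-r-q-1}\,g(r+\cdot)\le\L_{n-1}\,g(r+\cdot).
\end{equation}
\end{lema}

\begin{proof}
We have $f(N_n)-f(N_1^{n-1})=I_0\,\Delta f(N_1^{n-1})$, and $N_1^{n-1}$ has the
law of $N_{n-1}$. This is \eqref{first}. Under $\P_r$ we have
$N_1^{n-1}\le r+N_{\tau+q+1}^{n-1}$, so
\[
\E_r\,g(N_1^{n-1})\le g(r)+\sum_{s\ge1}\Delta g(r+s-1)\,
\P_r\big(N_{\tau+q+1}^{n-1}\ge s\big).
\]
Now apply \eqref{T}, and then $N_{n-r-q-1}\le N_{n-1}$.
\end{proof}

\begin{lema}\label{mgf}
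Assume \eqref{T}. If $0<t\le\lambda$ and $\Phi(\lambda,t)\le1$, then
$\E e^{\lambda N_n}\le e^{(n+q)t}$ for all $n\ge-q$.
\end{lema}

\begin{proof}
Put $w=e^\lambda$, $z=e^t$ and $x_n=\E w^{N_n}$. The claim is trivial for
$-q\le n\le0$. Let $n\ge1$ and assume it for smaller indices. We check that
\[
\E_r\,w^{N_1^{n-1}}\le\Psi\,w^rz^{n-1-r}\qquad\text{for every }r.
\]
If $r\le n-1$, then \eqref{second} and $\Psi\ge1$ bound the left side by
$\Psi w^rx_{n-r-q-1}$, and the induction hypothesis applies. If $r\ge n$, the
left side is at most $w^{n-1}\le w^rz^{n-1-r}$, because $z\le w$. By
\eqref{first},
\[
x_n\le z^{n-1+q}+p^*(w-1)z^{n-1}M(\lambda-t)
=z^{n-1+q}\big[1+(z-1)\Phi(\lambda,t)\big]\le z^{n+q}.\qedhere
\]
\end{proof}

\subsection{Large deviations}

\begin{proof}[Proof of Theorem \ref{upper}]
If $\Lambda(\lambda)=\lambda$, the first inequality follows from $N_n\le n$.
Otherwise let $t\downarrow\Lambda(\lambda)$ in Lemma~\ref{mgf}. Markov's
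inequality now gives $\P(N_n\ge k)\le e^{-\lambda k+(n+q)\Lambda(\lambda)}$.
Optimizing in $\lambda$ proves the second inequality. For the last statement
take $k=\alpha n$, let $n\to\infty$ with $\lambda$ fixed, and then optimize.
\end{proof}

\begin{proof}[Proof of Theorem \ref{explicit}]
Suppose first that $f$ is nondecreasing and convex with bounded increments.
Since $\E K<\infty$, the function $Gf(j)=\E f(j+Y_1)$ has the same properties.
Lemma~\ref{palm} gives $Gf=f+p^*\E\,\Delta f(\cdot+R)$. By Lemma~\ref{step} with
$g=\Delta f$,
\[
\L_nf\le\L_{n-1}f+p^*\sum_r\P(R=r)\,\L_{n-1}\Delta f(r+\cdot)=\L_{n-1}Gf.
\]
Iterating, $\L_nf\le G^nf(0)=\E f(S_n)$. Truncation of the increments and
monotone convergence extend this to every nondecreasing convex $f$. When
$f(0)=0$ it is \eqref{convex}.

For (a), take $f(j)=e^{\lambda j}-1$ and use $\Psi\ge1$. Then
\[
\E e^{\lambda N_n}\le(\E e^{\lambda Y_1})^n
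=[1+p^*(e^\lambda-1)M(\lambda)]^n .
\]

For (b), put $v=\nu^*\E K^2$, which equals $p^*(1+2\E R)$ by Lemma~\ref{palm}.
For $0<\lambda<1/c$ the moment condition gives
\[
\log\E e^{\lambda Y_1}\le\nu^*(\E e^{\lambda K}-1)
\le p^*\lambda+\frac{v\lambda^2}{2(1-c\lambda)}.
\]
Take $\lambda=\epsilon/(v+c\epsilon)$ in (a).

For (c), take $f(j)=(j-np^*-n\epsilon/2)_+$. Since $\E S_n=np^*$,
\[
\P\big(N_n\ge(p^*+\epsilon)n\big)\le\frac{2}{n\epsilon}
\int_{n\epsilon/2}^\infty\P(S_n-\E S_n\ge x)\,dx .
\]
By \eqref{fuk} in the appendix, this is $O(n^{1-d})$.
\end{proof}

\subsection{Sharpness}

Throughout this subsection the hypotheses of Theorem~\ref{sharp} are in force.
Let $k_0=\min\K_\alpha$, so that $\K_\alpha=\{k\ge k_0:\pi_k>0\}$. We first
choose two numbers $b$ and $\chi$. They will be the time spent, and the
logarithmic cost paid, for each one written during a burst.

\begin{lema}\label{line}
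There are $b$ and $\chi$ with $1+q/k_0<b<1/\alpha$ and
$J(\alpha)<\alpha\chi<J(\alpha)+\delta$ such that
\begin{equation}\label{strict}
\Phi(\chi+bt,\,t)>1\qquad\text{for all }t>0.
\end{equation}
\end{lema}

\begin{proof}
If $\Phi(\lambda,t)\le1$, then
\[
e^{(q+1)t}\ge p^*(e^\lambda-1)\,\P(R=k_0-1)\,e^{(k_0-1)(\lambda-t)},
\]
and $\P(R=k_0-1)>0$ by \eqref{RK}. Hence
$\Lambda(\lambda)\ge k_0\lambda/(k_0+q)-C$ for some constant $C$ and all
$\lambda\ge1$. The convex function $J\ge0$ is therefore finite and continuous on
$(0,k_0/(k_0+q))$, an interval containing $\alpha$.

Choose $b\in(1+q/k_0,1/\alpha)$ so close to $1/\alpha$ that there is a $\chi$
with
\[
bJ(1/b)<\chi<(J(\alpha)+\delta)/\alpha.
\]
As $\Lambda\ge0$, the ratio $J(x)/x$ is nondecreasing, so $\chi>J(\alpha)/\alpha$.
If $t>0$ and $\lambda=\chi+bt$, then $t<\lambda/b-J(1/b)\le\Lambda(\lambda)$. By
the definition of $\Lambda$, this gives \eqref{strict}.
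\end{proof}

\medskip\noindent{\sl The bursts.}
They depend on two integers $L$ and $D\ge bL$, and on a rate $\zeta>0$, to be
chosen in this order. Put $\pi'_k=\P(K=k\mid K\le L)$. By \eqref{level} and
$\chi>J(\alpha)/\alpha$, for all large $L$ the set $\K_\alpha\cap[1,L]$ is
aperiodic and $Z=\sum_{k\ge k_0}\pi'_ke^{\chi k}>1$. We consider only such $L$.
Put $\gamma_k=\pi'_k/Z$ for $k\ge k_0$ and $\gamma_k=0$ otherwise. Then
\begin{equation}\label{gamma}
\gamma_k\le\pi'_k,\qquad\gamma:=\sum_k\gamma_k<1,\qquad
\sum_k\gamma_ke^{\chi k}=1.
\end{equation}

A \emph{burst} is a finite sequence of \emph{cycles}. Each cycle has an integer
size and a real duration.
\begin{itemize}
\item The \emph{opening} cycle has duration $D$. It has size $k$ with
probability $(\pi'_k-\gamma_k)/(1-\gamma)$.
\item After each cycle, independently of the past, the burst stops with
probability $1-\gamma$. With probability $\gamma_k$ it continues with an
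\emph{ordinary} cycle of size $k$. The duration of that cycle is $bk$ plus an
independent Gamma variable of shape $k$ and rate $\zeta$.
\end{itemize}
Suppose the burst starts at site $i$. Let $\Gamma_0=i+U$, where $U$ is uniform
on $[0,1)$ and independent of the rest. Let $\Gamma_j-\Gamma_{j-1}$ be the
duration of cycle $j$, and call $\Gamma_j$ its \emph{mark}. If this cycle has
size $k$, it writes $0\cdots0\,1^k0^q$ on the sites
$\lfloor\Gamma_{j-1}\rfloor,\dots,\lfloor\Gamma_j\rfloor-1$, the initial run of
zeros being possibly empty. There is room for this, since $bk>k+q$ for
$k\ge k_0$ and $D\ge bL>L+q$.

Start from a mark. Later marks of the same burst at distance $x$, with $s\ge1$
ones written in between, have intensity
\[
u(x,s)=v(s)\,g_s(x-bs),\qquad
v(s)=\sum_{j\ge1}\ \sum_{k_1+\dots+k_j=s}\gamma_{k_1}\cdots\gamma_{k_j}.
\]
Here $g_s(\xi)=\zeta^s\xi^{s-1}e^{-\zeta\xi}/(s-1)!$ for $\xi>0$, and
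$g_s(\xi)=0$ otherwise. Set $u(x,s)=0$ for $s\le0$. By \eqref{gamma} and the
renewal theorem,
\begin{equation}\label{renew}
v(s)\,e^{\chi s}\text{ has a finite positive limit as }s\to\infty.
\end{equation}

Let $(K',T')$ equal $(k,bk)$ with probability $\gamma_k$ and $(k,D)$ with
probability $\pi'_k-\gamma_k$. This describes a typical cycle with its Gamma
term removed, and $K'$ has law $\pi'$. Put
\[
c(y)=\min\{K',(\lfloor y\rfloor-q)_+\},
\]
the number of ones in the last $\lfloor y\rfloor$ sites of that cycle. Define
\[
V(x,s)=\int_0^1u(x-y,s)\,dy,\qquad
W(x,s)=\E\int_0^{T'}u\big(x-y,\,s-c(y)\big)\,dy.
\]
The function $V$ describes the later marks as seen from the end of a cycle. The
function $W$ will bound them from below as seen from an arbitrary site. The next
lemma is the core of the verification of \eqref{A}.

\begin{lema}\label{ratio}
One can choose $L$ and $D$ such that, for every sufficiently large $\zeta$,
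there is $x_0\ge1$ with
\[
V(x,s)\le\nu^*\,W(x,s)\qquad\text{for all }x>x_0,\ s\ge1.
\]
\end{lema}

\begin{proof}
For $t\ge-\zeta$, and with $0^0=1$, let
\[
F_\zeta(t)=\frac{\E\int_0^{T'}\big[(1+t/\zeta)\,e^{\chi+bt}\big]^{c(y)}
e^{-ty}\,dy}{\int_0^1e^{-ty}\,dy}.
\]
For real $t$, let $F(t)$ be the same expression without the factor $1+t/\zeta$.
It is continuous in $t$ and increasing in $D$. In Steps 1 and 2 we arrange that
\begin{equation}\label{goal}
F_\zeta(t)>1/\nu^*\qquad\text{for all }t\ge-\zeta.
\end{equation}

\emph{Step 1: large $|t|$.} Put $t_1=1/\nu^*$. Since $T'\ge2$ and $c(y)=0$ for
$y<2$, we have $F_\zeta(t)\ge1+e^{-t}>1/\nu^*$ for $-\zeta\le t\le-t_1$.

On $\{K'=k_0\}$ we have $T'\ge bk_0>k_0+q$, and $c(y)=k_0$ for $y\ge k_0+q$. So
for $t\ge0$,
\[
F(t)\ge\pi_{k_0}\int_{k_0+q}^{bk_0}e^{t(bk_0-y)}\,dy.
\]
Hence there is $t_2>0$, independent of $L$ and $D$, such that $F(t)>1/\nu^*$ for
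$t\ge t_2$.

\emph{Step 2: bounded $t$.} Let $\bar F_L(t)=\lim_{D\to\infty}F(t)$, a lower
semicontinuous function. It is infinite for $t\le0$, because $\gamma<1$. For
$t>0$ write $z=e^t$ and $w=e^{\chi+bt}$. Extending the integrals of the ordinary
cycles from $[0,bk]$ to $[0,\infty)$ adds, by \eqref{gamma},
\[
\sum_k\gamma_k\int_{bk}^\infty w^kz^{-y}\,dy=\frac1t=\int_0^\infty z^{-y}\,dy.
\]
The numerator of $\bar F_L(t)$ is therefore
$\E\int_0^\infty(w^{c(y)}-1)z^{-y}\,dy$. Moreover
\[
w^{c(y)}-1=(w-1)\sum_{0\le r<K'}w^r\,\mathbf 1\{y\ge r+q+1\}.
\]
The denominator is $(1-1/z)/t$, so
\[
\bar F_L(t)=\frac{w-1}{z^q(z-1)}\sum_{r\ge0}\P(K'>r)\,(w/z)^r.
\]
As $L$ grows, $\P(K'>r)$ increases to $\P(K>r)$. By \eqref{RK}, $\bar F_L(t)$
increases to $\Phi(\chi+bt,t)/\nu^*$, which exceeds $1/\nu^*$ by \eqref{strict}.

The open sets $\{\bar F_L>1/\nu^*\}$ thus increase with $L$ and cover
$[-t_1,t_2]$. Fix $L$ so that one of them contains this interval. The open sets
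$\{F>1/\nu^*\}$ then increase with $D$ and cover it. Fix $D$ in the same way.
Finally, $F_\zeta\ge F$ on $[0,\infty)$, and $F_\zeta\ge(1-t_1/\zeta)^LF$ on
$[-t_1,0]$ when $\zeta>t_1$. This proves \eqref{goal} for all large $\zeta$.

\emph{Step 3: the comparison.} Fix such a $\zeta$. Suppose that $V>\nu^*W$ along
a sequence of pairs $(x,s)$ with $x\to\infty$. Since $V>0$, both $v(s)$ and
$\xi=x-bs$ are positive. Passing to a subsequence, assume
$s/\xi\to a\in[0,\infty]$. For integers $0\le c<s$, and for $y<\xi+bc$,
\begin{equation}\label{quot}
\frac{u(x-y,s-c)}{u(x,s)}=\frac{v(s-c)}{v(s)}\,
\frac{(s-1)\cdots(s-c)}{(\zeta\xi)^c}\,
\Big(1+\frac{bc-y}{\xi}\Big)^{s-c-1}e^{-\zeta(bc-y)}.
\end{equation}

Suppose $a<\infty$. Then $\xi\to\infty$. Put $t=a-\zeta$. For $c=0$ the quotient
\eqref{quot} tends to $e^{-ty}$, uniformly in $y\in[0,D]$. If $a>0$, then also
$s\to\infty$. By \eqref{renew}, the quotient then tends to
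\[
\big[(1+t/\zeta)\,e^{\chi+bt}\big]^ce^{-ty},
\]
uniformly in $c\le L$ and $y\in[0,D]$. If $a=0$, this expression vanishes for
$c\ge1$, so it remains a lower bound. In both cases
$\liminf W/V\ge F_\zeta(t)>1/\nu^*$, a contradiction.

Suppose $a=\infty$. Then $s\to\infty$, and eventually $\xi$ lies below the mode
$(s-1)/\zeta$ of $g_s$. Hence $V(x,s)\le u(x,s)$. For $c=k_0$ and
$k_0+q\le y\le bk_0$, the quotient \eqref{quot} is at least
\[
\frac{v(s-k_0)}{v(s)}\Big(\frac{s-k_0}{\zeta\xi}\Big)^{k_0}e^{-\zeta bk_0},
\]
which tends to infinity. So $W/V\to\infty$, again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Take $L$ and $D$ from Lemma~\ref{ratio}, and put
\[
c_1=\tfrac12\min\big(\{1-p-q\nu\}\cup\{\nu\pi_k:k\le L,\ \pi_k>0\}\big).
\]
Fix $\zeta$ large enough for Lemma~\ref{ratio}, with $\zeta>\log(1/c_1)$ and
$b+1/\zeta<1/\alpha$. Let $x_0$ be given by that lemma, and let $\ell<\infty$ be
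the mean number of sites of a burst.

\medskip\noindent{\sl The process.}
We use three kinds of \emph{words}: a burst, a string $1^k0^q$, and the single
letter $0$. The last two kinds are called \emph{plain}. For a small $\beta>0$,
give them the respective weights
\[
a_{\rm b}=\beta(1-\gamma),\qquad a_k=\nu\pi_k-\beta\pi'_k,\qquad
a_0=1-\sum_{k\ge1}(k+q)a_k-\ell a_{\rm b}.
\]
Let $\omega_\beta$ be the total weight. As $\beta\to0$ we have
$a_0\to1-p-q\nu$ and $\omega_\beta\to\omega$. We take $\beta$ so small that
$a_0\ge c_1$ and $a_k\ge\nu\pi_k/2$ for all $k\ge1$.

Draw independent words with probabilities proportional to the weights, and let
$(I_j)$ be their stationary concatenation. It is ergodic. The mean word length
is $1/\omega_\beta$. So $\omega_\beta\le1$, a word starts at $0$ with
probability $\omega_\beta$, and each type of word occurs at a rate equal to its
weight. Each plain word that can appear as a piece of a burst is drawn with
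probability at least $c_1$.

Ordinary cycles of size $k$ occur at rate $\beta\gamma_k$, and opening ones at
rate $\beta(\pi'_k-\gamma_k)$. Every run of ones is followed by $q$ zeros, so the
clusters are exactly the runs, and $\tau=R$. Clusters of size $k$ occur at rate
$a_k+\beta\pi'_k=\nu\pi_k$. Thus the process has the prescribed $p$ and the
prescribed law of $K$.

Because of the uniform shift $U$, the points $\Gamma_0$ have constant intensity
on the real line. The same is then true of the marks of cycles with given size
and duration.

\medskip\noindent{\sl The hypothesis.}
Let $E_r$ be the event that the sites $-r-q-1,\dots,-1$ read $1^{r+1}0^q$. Its
probability is $\nu\P(K>r)$. So \eqref{A} amounts to
\begin{equation}\label{want}
\P(E_r,\,N_m=s)\le\nu^*\,\P(K>r)\,\P(N_m=s)\qquad\text{for all }r,m,s\ge0.
\end{equation}
Fix $m$ and $s$. Let $f$ be the probability of $\{N_m=s\}$ given that a word
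starts at $0$. Let $h$ be its probability given that a cycle ends at site $-1$.
In the latter case the mark is uniform on $[0,1)$ and the future is independent
of the size of the cycle. The event $E_r$ means that a plain word or a cycle with
more than $r$ ones ends at $-1$. Since $\P(K'>r)\le\P(K>r)$,
\begin{equation}\label{split}
\P(E_r,\,N_m=s)=\sum_{k>r}(a_kf+\beta\pi'_kh)\le\P(K>r)\,(\nu f+\beta h).
\end{equation}
Given that a cycle ends at $-1$, let $X$ be the last mark of its burst smaller
than $m+1$. Write $h=h_0+h_1$, the contributions of $\{X\le x_0\}$ and
$\{X>x_0\}$.

We first bound $h_1$. Given a mark at $x<m+1$, let $\Xi(x,j)$ be the probability
that its burst has no further mark below $m+1$ and that the sites
$\lfloor x\rfloor,\dots,m-1$ contain $j$ ones. It does not depend on what
precedes the mark. Then
\[
h_1=\sum_{s'\ge1}\int_{x_0<x<m+1}V(x,s')\,\Xi(x,s-s')\,dx.
\]
Now consider the unconditioned process. A cycle with duration $T$ and mark $y$
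contains site $-1$ exactly when $0\le y<T$. Cycles occur at total rate $\beta$,
and removing the Gamma term only shortens them. So the burst containing $-1$ has
a mark $x$ later than $y$, with $s'$ ones on the sites
$0,\dots,\lfloor x\rfloor-1$, with intensity at least $\beta W(x,s')$. When there
is such a mark, no word starts at $0$. Decomposing again according to the last
mark below $m+1$,
\[
\P(N_m=s,\ \text{no word starts at }0)\ge
\beta\sum_{s'\ge1}\int_{x_0<x<m+1}W(x,s')\,\Xi(x,s-s')\,dx.
\]
Lemma~\ref{ratio} now gives
\begin{equation}\label{long}
\beta h_1\le\nu^*\,\P(N_m=s,\ \text{no word starts at }0).
\end{equation}

We next bound $h_0$. Given that a cycle ends at $-1$, let $\sigma$ be the string
that its burst writes from site $0$ up to its first mark beyond $x_0$. If there
is no such mark, $\sigma$ runs to the end of the burst and may be empty. Let
$f_\sigma$ be the probability that $N_m=s$ when the sample consists of $\sigma$
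followed by independent words.

On $\{X\le x_0\}$, either the burst ends with $\sigma$ or $|\sigma|>m$. In both
cases the probability of $\{N_m=s\}$ given the burst is $f_\sigma$. Hence
$h_0\le\E f_\sigma$. On the other hand, $\sigma$ is a concatenation of at most
$|\sigma|$ plain words, each drawn with probability at least $c_1$. Hence
$f\ge c_1^{|\sigma|}f_\sigma$, and
\begin{equation}\label{short}
h_0\le Cf,\qquad C=\E\,c_1^{-|\sigma|}.
\end{equation}
The string $\sigma$ is written by at most $x_0+1$ ordinary cycles, each of size
at most $L$. As $\zeta>\log(1/c_1)$, the constant $C$ is finite. It does not
depend on $\beta$, $m$ or $s$.

Since $\Psi\omega>1$, we can fix $\beta$ so small that
$\nu+C\beta\le\nu^*\omega_\beta$. By \eqref{long} and \eqref{short},
\[
\nu f+\beta h\le\nu^*\omega_\beta f+
\nu^*\,\P(N_m=s,\ \text{no word starts at }0)=\nu^*\,\P(N_m=s).
\]
Together with \eqref{split}, this proves \eqref{want}.

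\medskip\noindent{\sl The deviation.}
Let $s=\lceil\alpha n\rceil$. With probability $a_{\rm b}v(s)$, a burst starts
at $0$ and, at one of its marks, its ordinary cycles have written exactly $s$
ones. Given this, that mark is at most $D+1+bs+G_s$, where $G_s$ is Gamma with
shape $s$ and rate $\zeta$. Since $\alpha(b+1/\zeta)<1$, the law of large numbers
puts the mark below $n$ with probability tending to one. By \eqref{renew} and
Lemma~\ref{line},
\[
\liminf_{n\to\infty}\frac1n\log\P(N_n\ge\alpha n)\ge-\alpha\chi>-J(\alpha)-\delta.
\]

It remains to check the last sentence of the theorem. Let $p<\alpha<1/(q+1)$.
Then $\K_\alpha$ is the whole support of $K$, and the sum in \eqref{level} is at
least one because $J\ge0$. Also $\nu\le p$, so $p+q\nu<1$ and $\omega\ge1-qp$.
\end{proof}

\section{Appendix}

\subsection{Renewal theory}

Let $(f_k)_{k\ge1}$ be an aperiodic probability law with finite mean $\mu$. The
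renewal theorem \cite{erdos} states that $\sum_{j\ge1}f^{*j}(s)\to1/\mu$ as
$s\to\infty$. Statement \eqref{renew} is the case $f_k=\gamma_ke^{\chi k}$.

Independent, identically distributed words of finite mean length $\mu$ have a
stationary concatenation, which is ergodic. A word starts at a given site with
probability $1/\mu$. Given this, the words before and after that site are
independent and have the original law. See \cite[Chapters I and VI]{asmussen}.

\subsection{The Fuk--Nagaev inequality}

Let $S_n$ be a sum of $n$ independent copies of $Y$, with $\E|Y|^d<\infty$ for
some $d\ge2$. By \cite[Corollary 1.8]{nagaev} there are $C_1,C_2>0$, depending
only on $d$ and the law of $Y$, such that
\begin{equation}\label{fuk}
\P(S_n-\E S_n\ge x)\le C_1nx^{-d}+e^{-C_2x^2/n},\qquad x>0.
\end{equation}

\begin{thebibliography}{99}

\bibitem{abadi} Abadi, M.
\textit{Large deviation inequalities for sums of positive correlated variables
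with clustering.} Preprint arXiv:2512.10085 (2025).

\bibitem{asmussen} Asmussen, S.
\textit{Applied Probability and Queues.} 2nd ed., Springer, New York, 2003.

\bibitem{banerjee} Banerjee, I. and Alquier, P.
\textit{Self-normalized Bernstein inequalities for regenerative processes and
applications to learning without independence.} Preprint arXiv:2610.30119 (2026).

\bibitem{chernoff} Chernoff, H.
\textit{A measure of asymptotic efficiency for tests of a hypothesis based on the
sum of observations.} Ann. Math. Statist. \textbf{23} (1952), 493--507.

\bibitem{cook} Cook, N., Goldstein, L. and Johnson, T.
\textit{Size biased couplings and the spectral gap for random regular graphs.}
Ann. Probab. \textbf{46} (2018), 72--125.

\bibitem{daly} Daly, F.
\textit{Negative dependence and stochastic orderings.}
ESAIM Probab. Stat. \textbf{20} (2016), 45--65.

\bibitem{erdos} Erd\H{o}s, P., Feller, W. and Pollard, H.
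\textit{A property of power series with positive coefficients.}
Bull. Amer. Math. Soc. \textbf{55} (1949), 201--204.

\bibitem{janson} Janson, S.
\textit{Large deviations for sums of partly dependent random variables.}
Random Structures Algorithms \textbf{24} (2004), 234--248.

\bibitem{janson2} Janson, S.
\textit{Large deviation inequalities for sums of indicator variables.}
Preprint arXiv:1609.00533.

\bibitem{lezaud} Lezaud, P.
\textit{Chernoff-type bound for finite Markov chains.}
Ann. Appl. Probab. \textbf{8} (1998), 849--867.

\bibitem{merlevede} Merlev\`ede, F., Peligrad, M. and Rio, E.
\textit{Bernstein inequality and moderate deviations under strong mixing
conditions.} High Dimensional Probability V, IMS Collections \textbf{5} (2009),
273--292.

\bibitem{nagaev} Nagaev, S. V.
\textit{Large deviations of sums of independent random variables.}
Ann. Probab. \textbf{7} (1979), 745--789.

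\bibitem{paulin} Paulin, D.
\textit{Concentration inequalities for Markov chains by Marton couplings and
spectral methods.} Electron. J. Probab. \textbf{20} (2015), 1--32.

\bibitem{scott} Scott, A. D. and Sokal, A. D.
\textit{The repulsive lattice gas, the independent-set polynomial, and the
Lov\'asz local lemma.} J. Stat. Phys. \textbf{118} (2005), 1151--1261.

\bibitem{shao} Shao, Q.-M.
\textit{A comparison theorem on moment inequalities between negatively associated
and independent random variables.} J. Theoret. Probab. \textbf{13} (2000),
343--356.

\end{thebibliography}
\end{document}
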